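# THE EXACT SPARSE RIESZ RANK FOR MC+ SELECTION AT EVERY LEVEL OF CONCAVITY

Claude

*Autonomous unpublished manuscript*

The MC+ selector follows the branch of critical points of a concave penalized loss that starts at the origin. Under a sparse Riesz condition with spectral bounds $c_*<c^*$, it is known to be selection consistent when its parameter $\gamma$ exceeds $1/c_*$, so that the loss is convex on sparse models. We determine, for every $\gamma>0$, the rank that the condition must have. With $d^o$ true variables, the threshold is $t_*d^o$, where

$$t_*=1+\frac{(c^*-c_*)^2}{4c_*c^*}\max\Big\{1,\frac1{\gamma^2c_*c^*}\Big\}.$$

Above the threshold, the MC+ at the universal penalty level equals the oracle estimator with high probability, once the smallest coefficient exceeds a constant multiple of that level. Below it, there are designs on which the MC+ selects only false variables, however small the noise. Thus sparse convexity is unnecessary, and concavity costs nothing in rank precisely when $\gamma\ge(c_*c^*)^{-1/2}$. The threshold is exact when the condition is imposed on models containing the true one, and also for the usual condition if $t_*>3$. Exactness refers to designs whose columns may have unequal lengths. For standardized designs we obtain the same leading constant as $c_*\to0$, with $c^*=2$ and $\gamma>1$ fixed.

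**1. Introduction.** A concave penalty removes the bias of the LASSO, but the user has to decide how concave to make it. Consider the linear model

$$(1.1)\qquad y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

with columns $x_1,\dots,x_p$, Gram matrix $\Sigma=X'X/n$, true model $A^o=\{j:\beta_j\ne0\}$ and $d^o=|A^o|\ge1$. The minimax concave penalty (MCP) of Zhang (2010) gives the loss

$$(1.2)\qquad (2n)^{-1}\|y-Xb\|^2+\sum_{j=1}^p\int_0^{|b_j|}(\lambda-x/\gamma)_+\,dx .$$

The value $\gamma=\infty$ gives the LASSO, and small $\gamma$ imitates subset selection. Among the critical points of (1.2), the MC+ takes the one reached from the origin along a continuous path, the *main branch*, on which $\lambda$ may both fall and rise.

Suppose that the eigenvalues of the sub-Gram matrices of order at most $d^*$ lie in $[c_*,c^*]$. This is the sparse Riesz condition (SRC) of Zhang and Huang (2008). Zhang (2010, Theorems 1 and 5) proved selection consistency for $\gamma>1/c_*$, with a required ratio $d^*/d^o$ that is never below $(c^*/c_*+1)/2$. In his simulations, accuracy continued to improve for smaller $\gamma$, and he suggested that computing resources should largely decide the choice. This raises a question. For a given $\gamma$, how large must $d^*/d^o$ be for the main branch to arrive at the true model?

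We show that the threshold is

$$(1.3)\qquad t_*=1+K\max\Big\{1,\frac1{\gamma^2c_*c^*}\Big\},\qquad K=\frac{(c^*-c_*)^2}{4c_*c^*}.$$

Nothing happens to it at the boundary $\gamma=1/c_*$ of sparse convexity. The transition occurs when the concavity $1/\gamma$ reaches the geometric mean of $c_*$ and $c^*$. Beyond that point the MC+ can fail on designs where the LASSO recovers $\beta$. For fixed $\gamma$ and $c^*$, the MC+ needs a rank quadratic in $1/c_*$, while the LASSO needs a linear one. For sufficiently small $\gamma$, it fails on standardized designs with any prescribed restricted isometry constant at any prescribed multiple of $d^o$.

Zhang and Zhang (2012) studied global and sparse local solutions for general concave penalties, and used sparse convexity to identify a continuous path. The selection results of Wang, Liu and Zhang (2014), Loh and Wainwright (2017) and Feng and Zhang (2019) bound the concavity by a restricted eigenvalue or curvature. Olsson et al. (2017) and Carlsson, Gerosa and Olsson (2020) used two-sided isometry bounds to prove uniqueness of sparse stationary points without convexity. Lemma 1(ii) below is in that spirit. Uniqueness alone does not place the sparse solution on the main branch.

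The inequality $d^*/d^o>1+K$ is the sharp restricted isometry bound for $\ell_1$ recovery [Davies and Gribonval (2009), Cai and Zhang (2014)], so the LASSO end of (1.3) is a known constant. Our contribution is the dependence on $\gamma$, and mainly its necessity. For sufficiency we combine the continuity argument of Zhang and Huang (2008) and Zhang (2010) with the matrix inequality behind the Kantorovich inequality. For necessity we treat coordinates as hysteresis relays, as in the model of Preisach (1935). Nested relays force a path to visit exponentially many patterns, a phenomenon obtained differently for the LASSO by Mairal and Yu (2012). We use these visits to insert false variables at a vanishing cost in the SRC.

**2. Main results.**

2.1. *The main branch and the SRC.* Write $g=X'(y-Xb)/n$. A pair $(\lambda,b)$ with $\lambda>0$ is a *solution* if

$$(2.1)\qquad g_j=\operatorname{sgn}(b_j)(\lambda-|b_j|/\gamma)_+\ \text{ for } b_j\ne0,\qquad |g_j|\le\lambda\ \text{ for } b_j=0 .$$

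The solutions form a finite union of convex polyhedral sets. They include the ray $(\lambda,0)$, $\lambda\ge\|X'y/n\|_\infty$, which we call the origin. A main branch is a continuous path of solutions that starts on this ray and has $\lambda\to0$. The MC+ estimator $\widehat\beta(\lambda)$ is the value of $b$ when the path first reaches the level $\lambda$. Our results hold for every such path, so we need no uniqueness or genericity assumption.

The SRC with rank $d^*$ and bounds $0<c_*<c^*$ states that

$$(2.2)\qquad c_*I\preceq\Sigma_A\preceq c^*I$$

whenever $|A|\le d^*$. We call the weaker requirement that (2.2) hold for $A\supseteq A^o$ with $|A|\le d^*$ the *local SRC*. This form appears in Huang and Zhang (2012).

2.2. *Selection consistency.* Let $\widehat\beta^o$ be the least squares estimator on $A^o$, and put

$$\lambda_0=\|X'(y-X\widehat\beta^o)/n\|_\infty,\qquad \lambda_{\rm univ}=\sigma\sqrt{2\log p}\,\max_j\|x_j\|/n .$$

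For standardized columns, $\|x_j\|^2=n$, the latter is the usual universal penalty level.

THEOREM 1. *Suppose the local SRC holds. Let $0<\gamma\le\infty$ and $0\le\alpha<\min(1,\gamma c_*)$, and suppose*

$$(2.3)\qquad (d^*-d^o)\mu>Kd^o,\qquad \mu=\min\{(1-\alpha)^2,\ (\gamma c_*-\alpha)(\gamma c^*-\alpha)\}.$$

*Let $\lambda_2>0$ satisfy $\alpha\lambda_2\ge\lambda_0$.*

(i) *For $\lambda\ge\lambda_2$, the estimator $\widehat\beta(\lambda)$ has at most $Kd^o/\mu$ false positives.*

(ii) *If $\min_{j\in A^o}|\widehat\beta^o_j|>\lambda_2\max(\gamma,1/c_*)$, then $\widehat\beta(\lambda)=\widehat\beta^o$ for all $\lambda\in(\lambda_0,\lambda_2]$.*

COROLLARY 1. *Suppose (1.1), the local SRC and (2.3) hold, with $\gamma<\infty$ and $0<\alpha<\min(1,\gamma c_*)$. If*

$$\min_{j\in A^o}|\beta_j|\ge\lambda_{\rm univ}\{\max(\gamma,1/c_*)/\alpha+1/c_*\},$$

*then, with probability at least $1-(\pi\log p)^{-1/2}$, the estimator $\widehat\beta(\lambda_{\rm univ})$ equals $\widehat\beta^o$ and has the signs of $\beta$. If $d^*/d^o\ge t>t_*$, then (2.3) holds for such an $\alpha$ depending only on $(t,\gamma,c_*,c^*)$.*

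REMARK 1. In terms of the restricted isometry constant, $\delta_{2d^o}<1/\sqrt2$ suffices for every finite $\gamma\ge\sqrt2$. Zhang (2010, Remark 1) requires $\delta_{2d^o}<1/2$. Near $\delta_{2d^o}=1/\sqrt2$, sparse convexity would require $\gamma$ to be about $2+\sqrt2$ or more.

2.3. *Sharpness.* Below the threshold the MC+ can miss every true variable.

THEOREM 2. *Let $0<c_*<c^*$, $0<\gamma<\infty$ and $1<t<t_*$. For arbitrarily large $d^o$ there exist $X$, $\beta$ and a set $F$ disjoint from $A^o$ with the following properties.*

(i) *The local SRC holds with a rank $d^*\ge td^o$. If $t\ge3$, the SRC holds with that rank.*

(ii) *If $\varepsilon=0$, no point of the main branch selects a variable of $A^o$.*

(iii) *As $\sigma\to0$, with probability at least $1-(\pi\log p)^{-1/2}-o(1)$, the estimator $\widehat\beta(\lambda)$ vanishes on $A^o$ for all $\lambda\ge\lambda_{\rm univ}$, and $\widehat\beta(\lambda_{\rm univ})$ has support $F$.*

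REMARK 2. If $\gamma^2c_*c^*<1$, we may take $1+K<t<t_*$. On the resulting design, Theorem 1(i) keeps the noiseless LASSO within models of size $d^*$ containing $A^o$. Its error is therefore at most $\lambda\sqrt{d^*}/c_*$, which tends to zero with $\lambda$.

The designs in Theorem 2 have columns of unequal lengths, as is allowed in Theorems 5(i) and 6 of Zhang (2010). The failure persists after standardization.

THEOREM 3. *Let $t\ge3$. The conclusions of Theorem 2 hold with $\|x_j\|^2=n$ for all $j$ in each of the following cases.*

(i) *$\gamma>1$, $c_*<\gamma^{-2}$, $c^*=2$ and $t<1+(1/c_*-1)^2/(4\gamma^2)$.*

(ii) *$c_*=1-\delta$ and $c^*=1+\delta$ with $0<\delta<1$, and $\gamma<\delta/(2\sqrt t)$.*

In case (i), the bound on $t$ and the threshold $t_*$ are both asymptotic to $(2\gamma c_*)^{-2}$ as $c_*\to0$.

2.4. *Organization of the paper.* Section 3 constructs the designs, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

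**3. Designs that trap the main branch.**

3.1. *Traps.* Call $(X,\beta)$ a *trap*, with decoy set $F\subseteq(A^o)^c$, if the following hold.

(T1) The columns outside $A^o$ are linearly independent, and $X\beta$ is a combination of the $x_j$, $j\in F$, with all coefficients nonzero.

(T2) For $y=X\beta$, every solution connected to the origin has $b_j=0$ and $|g_j|<\lambda$ for all $j\in A^o$.

Lemma 3 shows that a trap has properties (ii) and (iii) of Theorem 2. For small ranks there is a simple trap, in which the decoys enter the model on their own.

PROPOSITION 1. *If $1<t<1+K$, there are traps satisfying Theorem 2(i), for arbitrarily large $d^o$.*

3.2. *Hysteresis.* Larger ranks require decoys that cannot enter on their own but stay once they have entered. Fix a coordinate $j$ and any $a_j>0$ with $\theta_j=\gamma a_j<1$. Call $z_j=g_j+a_jb_j$ its *field*. By (2.1), the coordinate is in at least one of three states:

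$$(3.1)\qquad\begin{array}{lll}
\text{off:}& |z_j|\le\lambda,& g_j=z_j;\\
\text{middle:}& \theta_j\lambda\le|z_j|\le\lambda,& g_j=\operatorname{sgn}(z_j)(|z_j|-\theta_j\lambda)/(1-\theta_j);\\
\text{on:}& |z_j|\ge\theta_j\lambda,& g_j=0 .
\end{array}$$

In the middle state, $|b_j|/(\gamma\lambda)=(1-|z_j|/\lambda)/(1-\theta_j)$. In every state, $g_j\le(z_j)_+$. Each state is a closed condition. The off state meets another state only at $|z_j|=\lambda$, and the on state only at $|z_j|=\theta_j\lambda$. Connectedness gives the following *persistence rule*:

(3.2) On a path with $|z_j|<\lambda$, the coordinate is off everywhere or nowhere. On a path with $|z_j|>\theta_j\lambda$, it is on everywhere or nowhere.

Our decoys have fields slightly above $\theta_j\lambda$. Raising all these fields to $\lambda$ at once would violate the SRC. We therefore add a small number of variables that raise them one class at a time.

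3.3. *The construction.* Suppose $\gamma^2c_*c^*<1$ and $1<t<t_*$. Put

$$\bar c=\frac{c_*+c^*}2,\qquad \delta=\frac{c^*-c_*}{c^*+c_*},\qquad a=\bar c(1-\delta^2),\qquad\theta=\gamma a .$$

Since $a\le\sqrt{c_*c^*}$, we have $\theta<1$. Also $t_*-1=\delta^2/\theta^2$, so we can fix constants with

$$(3.3)\qquad \theta<\eta<1,\qquad \eta^2(t-1)<\delta^2,\qquad \theta/\eta<\tau_1<\tau_2<\tau_3<1 .$$

Choose a large integer $M$, then a large integer $L$, and then $k=d^o$ so that all group sizes below are integers. There are five layers of variables, in this order:

| Layer | True $A^o$ | Reference $R$ | Counter $C$ | Gates $G$ | Decoys $F$ |
|---|---|---|---|---|---|
| Size | $k$ | $k/L$ | $k/L^{15}$ | $k/L^{30}$ | $Mk$ |

Let $\beta$ be the indicator of $A^o$. Take vectors $\xi_j\in\mathbb R^n$, $n=p-1$, that are mutually orthogonal except within $F$. Their normalized Gram matrix on $F$ is $a(I-\mathbf 1\mathbf 1'/|F|)$. Elsewhere, $\|\xi_j\|^2/n$ equals $\bar c$ on $A^o$ and $a_j$ on $R\cup C\cup G$. We set $a_j=a$ on $C\cup G\cup F$ and specify $a_j$ on $R$ below. Define the columns recursively by

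$$(3.4)\qquad x_j=\xi_j+\sum_iW_{ij}x_i,$$

where $i$ runs over earlier layers. We specify the weights through the linear form $H_j=\sum_iW_{ij}g_i$, called the *input* of $j$. Let $u$ be the average of $g$ over $A^o$, and let $\bar g$ with a group index denote the average over that group.

*Reference variables.* Number them $i=1,\dots,|R|$ and choose $1/L\ge\epsilon_1>\epsilon_2>\cdots\ge1/(2L)$. Define $\nu_i$ and $\theta_i=\gamma a_i$ by

$$J_i=[\theta_i/\nu_i,\ 1/\nu_i]=[\theta\tau_3-\epsilon_i,\ \tau_3+\epsilon_i],$$

and set $H_i=\nu_iu$. With averages taken over $R$, define the linear form

$$(3.5)\qquad \Lambda=\frac{A_1u-\operatorname{ave}(\nu_ig_i/a_i)}{A_0},\qquad A_0=\operatorname{ave}\frac{\nu_i\theta_i}{a_i(1-\theta_i)},\qquad A_1=\operatorname{ave}\frac{\nu_i^2}{a_i(1-\theta_i)} .$$

It will approximate $\lambda$ when all of $R$ is in the middle state.

*Counter.* Let $q=L^3$ and $\Delta=L^{-7}$. Divide $C$ into equal groups $(i,s)$, $1\le i\le L$, $1\le s\le q$. Put

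$$\ell_{is}=\tau_1+\{(i-1)(q+1)+s\}\Delta,\qquad r_{is}=\tau_2-\{i(q+1)-s\}\Delta,$$

$$Z(\ell,r)=\theta\Lambda+(1-\theta)\frac{u-\ell\Lambda}{r-\ell},\qquad Z=Z(\tau_1,\tau_2).$$

The variables of group $(i,s)$ have input $Z(\ell_{is},r_{is})$.

*Gates.* Divide $G$ into equal groups $(w,\mathbf s,m)$, where $w\subseteq\{1,\dots,L\}$, $\mathbf s\in\{1,\dots,q\}^L$ and $0\le m\le L$. Their input is

$$(3.6)\qquad \frac\theta2\Lambda+\frac4\theta\Big(\sum_{i\in w}\bar g_{i,s_i}-mZ\Big).$$

*Decoys.* Divide $F$ into equal classes indexed by $B\subseteq\{1,\dots,L\}$. Class $B$ has input $\eta u+f_B$, where

$$(3.7)\qquad f_B=\frac4\theta(2q)^{-L}\sum_{w\ne\varnothing}\sum_{\mathbf s}\sum_{m=0}^L(-1)^{|w\cap B|+m}\,\bar g_{w,\mathbf s,m}.$$

PROPOSITION 2. *For large $M$, and then large $L$, this design is a trap and satisfies Theorem 2(i).*

The proof runs as follows. Before a true variable can enter, the path must cross a short range of $u/\lambda$ with all of $R$ in the middle state. During this crossing the counter displays every pattern $B$. The gates turn that pattern into a pulse $f_B$, which switches class $B$ on, and no decoy can switch off. But the decoys span $y$, so with all of them on we have $u=0$, a contradiction.

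**4. Discussion.** Formula (1.3) gives a statistical reason not to take $\gamma$ too small. Lowering $\gamma$ to $(c_*c^*)^{-1/2}$ leaves the worst-case rank requirement unchanged. Below that value, halving $\gamma$ multiplies $t_*-1$ by four.

The examples are very large and are built to be least favorable. They do not predict the behavior of the MC+ on typical random designs. They also concern the main branch only, and say nothing about descent algorithms that jump between branches. We have not treated the boundary case $d^*/d^o=t_*$, or determined the exact threshold at fixed $(c_*,c^*)$ within the class of standardized designs.

## APPENDIX

We prove Theorem 1 and Corollary 1 first, then Propositions 1 and 2, and finally Theorems 2 and 3. We repeatedly use one consequence of (2.1):

(A.1) If $b_j=0$ and $|g_j|<\lambda$ at a solution, then the same holds at all nearby solutions.

Call $j\notin A^o$ *tight* if $b_j\ne0$ or $|g_j|=\lambda$.

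LEMMA 1. *Suppose the local SRC holds and $0\le\alpha<\min(1,\gamma c_*)$. Let $(\lambda,b)$ be a solution with $\alpha\lambda\ge\lambda_0$ and $|A^o\cup\operatorname{supp}b|\le d^*$.*

(i) *Under (2.3), at most $Kd^o/\mu$ variables are tight.*

(ii) *If $\min_{j\in A^o}|\widehat\beta^o_j|>\lambda\max(\gamma,1/c_*)$, then $b=\widehat\beta^o$.*

PROOF. Put $h=\widehat\beta^o-b$ and $v=\Sigma h$. Then $v_j=g_j$ on $A^o$, and $|v_j-g_j|\le\alpha\lambda$ elsewhere. Let $A\supseteq A^o\cup\operatorname{supp}b$ with $|A|\le d^*$. Since $(\Sigma_A-c_*I)(\Sigma_A-c^*I)\preceq0$,

$$(A.2)\qquad \sum_{j\in A}\psi_j\le0,\qquad \psi_j=(v_j-c_*h_j)(v_j-c^*h_j).$$

For $j\in A^o$, minimizing over $h_j$ gives $\psi_j\ge-Kv_j^2\ge-K\lambda^2$. For tight $j$, put $x=|b_j|$. Then

$$\psi_j\ge\prod_{c\in\{c_*,c^*\}}\{(\lambda-x/\gamma)_+-\alpha\lambda+cx\}.$$

Both factors are positive and affine on $[0,\gamma\lambda]$, and increasing beyond it. Their product is log-concave on that interval, so its minimum is attained at an endpoint. Hence $\psi_j\ge\mu\lambda^2$. For $\gamma=\infty$ this bound is immediate.

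If more than $Kd^o/\mu$ variables were tight, (2.3) would let us choose $A$ with $A\setminus A^o$ consisting of more than $Kd^o/\mu$ tight variables. This contradicts (A.2) and proves (i).

For (ii), take $A=A^o\cup\operatorname{supp}b$, and let $j\in A^o$ and $x=|b_j|$. If $x\ge\gamma\lambda$, then $\psi_j=c_*c^*h_j^2$. If $x<\gamma\lambda$, then

$$c_*|h_j|\ge c_*(|\widehat\beta_j^o|-x)>\lambda-x/\gamma\ge|v_j|,$$

because the strict inequality holds at $x=0$ and at $x=\gamma\lambda$. In this case $\psi_j>0$. Thus all terms of (A.2) are nonnegative, and they all vanish only if $h=0$. $\square$

PROOF OF THEOREM 1. Let $\mathcal G$ be the set of solutions with $\lambda\ge\lambda_2$ and $|A^o\cup\operatorname{supp}b|\le d^*$. It is closed and contains $(\lambda,0)$ for large $\lambda$. By Lemma 1(i), fewer than $d^*-d^o$ variables are tight at each of its points. By (A.1), it is therefore open among the solutions with $\lambda\ge\lambda_2$. This proves (i).

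For (ii), Lemma 1(ii) shows that $\mathcal G$ meets the level $\lambda_2$ only at $\widehat\beta^o$. Each point $(\lambda,\widehat\beta^o)$ with $\lambda_0<\lambda\le\lambda_2$ is a solution. Nearby solutions vanish outside $A^o$ by (A.1) and have $g=0$ on $A^o$, so they also have $b=\widehat\beta^o$. The union of $\mathcal G$ and this segment is thus open and closed among the solutions with $\lambda>\lambda_0$. The path cannot leave it before reaching $\lambda_0$. $\square$

PROOF OF COROLLARY 1. The variables $x_j'(y-X\widehat\beta^o)/n$ for $j\notin A^o$, and $c_*(\widehat\beta^o_j-\beta_j)$ for $j\in A^o$, are centered normal. Their standard deviations are at most $\sigma\max_j\|x_j\|/n$, because $\max_j\|x_j\|^2\ge nc_*$. By the normal tail bound, all $p$ of them are smaller than $\lambda_{\rm univ}$ in absolute value with the stated probability. Apply Theorem 1 with $\lambda_2=\lambda_{\rm univ}/\alpha$. The last assertion holds because $1+K/\mu\to t_*$ as $\alpha\to0$. $\square$

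From now on we take $t$ rational, increasing it slightly if necessary, and $d^*=tk$.

PROOF OF PROPOSITION 1. Put $a_1=2c_*c^*/(c_*+c^*)$ and $a_2=c_*+c^*-a_1$, so that $a_1a_2-c_*c^*=Ka_1^2$. Choose $\rho>a_1$ such that $\rho^2(t-1)<Ka_1^2$ and $M=a_1a_2/\rho^2$ is rational. On $A^o\cup F$, let

$$\Sigma=\begin{pmatrix}a_1I_k&(\rho/k)\mathbf 1\mathbf 1'\\(\rho/k)\mathbf 1\mathbf 1'&a_2I_{Mk}\end{pmatrix},$$

and let $\beta$ be the indicator of $A^o$. This matrix is positive semidefinite, with kernel spanned by $(\mathbf 1,-(\rho/a_2)\mathbf 1)$. This gives (T1).

If $b$ vanishes on $A^o$, the $g_j$ for $j\in A^o$ are equal. As $g$ is orthogonal to the kernel, they satisfy $|g_j|\le\rho M\lambda/a_2=(a_1/\rho)\lambda<\lambda$. Together with (A.1), this gives (T2).

Consider a model with $sk$ true variables and $fk$ decoys. Its eigenvalues are among $a_1$, $a_2$ and those of a $2\times2$ matrix with diagonal $(a_1,a_2)$ and off-diagonal entry $\rho\sqrt{sf}$. If $s+f\le t$, and either $s=1$ or $t\ge2$, then $sf\le t-1$. That matrix then has trace $c_*+c^*$ and determinant at least $c_*c^*$, so (2.2) holds. $\square$

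We turn to the design of Section 3.3. Constants in $O(\cdot)$ do not depend on $L$, $k$ or the solution considered, and $o(\cdot)$ refers to $L\to\infty$. Put $\tau=u/\lambda$, and let $\bar b$ be the average of $b$ over $F$.

LEMMA 2. *Let $W^0$ be the part of $W$ given by the terms $\eta u$ in the decoy inputs. Then $\|W-W^0\|=o(1)$. Moreover, for $y=X\beta$, every solution has the following properties.*

(a) *On $R$, $z_i=\nu_i\tau'\lambda$, where $\tau'=\tau+O(L^{-12})$ is continuous and does not depend on $i$.*

(b) *On $C$, $z_j=H_j+O(L^{-10}\lambda)$.*

(c) *The average of $|z_j-H_j|$ over $G$ is $o(L^{-2}\lambda)$.*

(d) *On class $B$ of $F$, $z_j=\eta u+a\bar b+f_B$. The average of $g_j$ over $F$ is $\eta u$, and that of $|f_B|$ is $o(\lambda)$.*

PROOF. The weights from $A^o$ are $O(1/k)$ into $R$ and $O(L/k)$ into $C\cup G$. Those from $R$ are $O(L/|R|)$, and those from $C$ are $O(L^4/|C|)$. By the choice of layer sizes, these blocks have Frobenius norm $o(1)$.

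The block $W_{GF}$ is $4(L+1)/(\theta|G|)$ times a Hadamard matrix of order $2^L$, with rows and columns repeated, some rows negated, and the rows with $w=\varnothing$ replaced by zero. Hence

$$(A.3)\qquad W_{GF}\mathbf 1=0,\qquad \|W_{GF}\|\le\frac{4(L+1)}\theta\sqrt{|F|/|G|}\;2^{-L/2}=O(L^{16}2^{-L/2}).$$

This proves the first assertion.

By (3.4), $Xb=\sum_j\tilde b_j\xi_j$, where $\tilde b_j=b_j+\sum_lW_{jl}\tilde b_l$. Taking inner products of (3.4) with the residual gives

$$(A.4)\qquad g_j=H_j-a_j\tilde b_j\ \text{ on }R\cup C\cup G,\qquad g_j=H_j-a(b_j-\bar b)\ \text{ on }F .$$

Since $\|g\|_\infty\le\lambda$, all inputs are $O(L\lambda)$. By (A.4), so are $\tilde b_j$ on $R\cup C\cup G$ and $b_j-\bar b$ on $F$. Also

$$z_j=H_j-a_j\sum_lW_{jl}\tilde b_l\qquad\text{on }R\cup C\cup G .$$

For $i\in R$, (3.5) gives $W_{il}=w_l\nu_i/(a_i|R|)$, with $w_l=O(L)$ supported on $C\cup G$. So (a) holds with $\tau'=\tau-\sum_lw_l\tilde b_l/(\lambda|R|)$. On $C$ the correction to $H_j$ is $O(L^5\lambda|G|/|C|)$, which gives (b). On $G$ it is $-aW_{GF}(b_F-\bar b\mathbf 1)$, and (A.3) gives (c). Finally, (d) follows from (A.3) and (A.4), since the values $f_B$ are the entries of $W_{GF}'g_G$. $\square$

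PROOF OF PROPOSITION 2. *The SRC.* With $\Xi=(\xi_j)$, we have $X=\Xi(I-W)^{-1}$, $W^5=0$ and $\|W^0\|=\eta\sqrt M$. By Lemma 2, $\Sigma$ is within $o(1)$ in operator norm of the Gram matrix obtained with $W^0$ in place of $W$. Write the latter as

$$\Sigma^0-(a/|F|)\mathbf 1_F\mathbf 1_F'.$$

The subtracted term has norm at most $at/M$ on models of size $d^*$.

On a model with $sk$ true variables and $fk$ decoys, the eigenvalues of $\Sigma^0$ are among $\bar c$, the numbers $a_j=a+o(1)$, and those of

$$(A.5)\qquad \bar c\begin{pmatrix}1&\eta\sqrt{sf}\\ \eta\sqrt{sf}&1-\delta^2+\eta^2f\end{pmatrix}.$$

The eigenvalues of (A.5) lie strictly between $c_*=\bar c(1-\delta)$ and $c^*=\bar c(1+\delta)$ if

$$\eta^2f(s\pm\delta)<\delta^2(1\pm\delta)$$

for both signs. If $s+f\le t$, and either $s=1$ or $t\ge3$, then $f(s\pm\delta)\le(t-1)(1\pm\delta)$. By (3.3), the required inequalities hold with a uniform margin. Taking $M$ and then $L$ large gives Theorem 2(i).

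*Property* (T1). By (A.3) and $\sum_{j\in F}\xi_j=0$, we have $\sum_{j\in F}x_j=M\eta X\beta$. Since $X$ has rank $p-1$, this is the only linear relation among its columns, and (T1) follows.

*Property* (T2). As long as $b$ vanishes on $A^o$, we have $g_j=u$ for all $j\in A^o$. If (T2) fails, then by (A.1) there is a path of solutions from $\tau$ near $0$ to $|\tau|=1$. We derive a contradiction from (3.1), Lemma 2 and the definitions of the inputs. These relations are unchanged when $b$ and $g$ both change sign, so we may assume that the path ends at $\tau=1$. A *crossing* of an interval means a subpath on which the quantity in question stays in the interval and runs from its left end to its right end. Paths may be reversed.

*Step 1: the reference variables.* At the start, the first reference variable has $b_1=0$. At the end it has $z_1>\lambda$, so $b_1>\gamma\lambda$. There is therefore a subpath on which $b_1/(\gamma\lambda)$ runs from $0$ to $1$ and lies strictly between them in the interior. On this subpath the variable is in the middle state. By Lemma 2(a), its reversal is a crossing of $J_1$ by $\tau'$.

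Each $J_{i+1}$ lies in the interior of $J_i$, so the argument can be repeated inside this crossing. We end with a crossing of $J_{|R|}$ on which all of $R$ is in the middle state. It contains a crossing $P$ of $[\tau_1,\tau_2]$ by $\tau$. On $P$, (3.1) gives $\operatorname{ave}(\nu_ig_i/a_i)=\lambda(A_1\tau'-A_0)$, and hence

$$\Lambda=\lambda\{1+O(L^{-12})\}.$$

*Step 2: the counter.* On $P$, Lemma 2(b) shows that the fields in group $(i,s)$ satisfy

$$(A.6)\qquad \frac{z_j}\lambda=\theta+(1-\theta)\frac{\tau-\ell_{is}}{r_{is}-\ell_{is}}+O(L^{-10})=\frac Z\lambda+O(L^{-3}),\qquad \frac Z\lambda\ge\theta-o(1).$$

Call a group on, or off, if all its members are, and call it *settled* in either case. Since $L^{-10}=o(\Delta)$, (3.1) and (3.2) give two rules:

- Group $(i,s)$ is off if $\tau\le\ell_{is}-\Delta/3$, and being off persists while $\tau\le r_{is}-\Delta/3$.
- It is on if $\tau\ge r_{is}+\Delta/3$, and being on persists while $\tau\ge\ell_{is}+\Delta/3$.

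We first claim that, at each time and for each $i$, at most one group $(i,s)$ is unsettled. Fix $s<s'$ and consider the times at which $(i,s)$ is on or $(i,s')$ is off. This set is closed and contains the start of $P$.

It is also open. If $(i,s')$ is off and $\tau<r_{is'}-\Delta/3$, it stays off nearby. If instead $\tau\ge r_{is'}-\Delta/3$, then $(i,s)$ is on nearby. Similarly, if $(i,s)$ is on and $\tau>\ell_{is}+\Delta/3$, it stays on nearby, and for smaller $\tau$ the group $(i,s')$ is off nearby. So the set is all of $P$, which proves the claim.

We next claim that, for every $B\subseteq\{1,\dots,L\}$, there is a time at which all groups $(i,s)$ with $i\in B$ are off and all others are on. Put

$$T_i=[\tau_1+i(q+1)\Delta,\ \tau_2-i(q+1)\Delta].$$

On a crossing of $T_{i-1}$, all groups $(i,s)$ are off until $\tau$ first reaches the right end of $T_i$. They are all on at the end of the crossing, and hence from the last time at which $\tau$ equals the left end of $T_i$. So the crossing contains one crossing of $T_i$ with these groups off, and another with them on. Induction on $i$, starting from $P$, proves the claim.

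*Step 3: the gates.* Fix a time on $P$. Call $\mathbf s$ good if all groups $(i,s_i)$ are settled. By Step 2, the fraction of $\mathbf s$ that are not good is at most $L/q=L^{-2}$. For good $\mathbf s$, let $B(\mathbf s)$ be the set of $i$ for which $(i,s_i)$ is off. By (3.1) and (A.6), the input (3.6) equals

$$\theta\lambda/2+(4/\theta)\{|w\cap B(\mathbf s)|-m\}Z+O(L^{-2}\lambda).$$

Suppose $|z_j-H_j|\le\theta\lambda/4$. If $m=|w\cap B(\mathbf s)|$, then $|z_j|<\theta\lambda$ and $g_j=z_j$. Otherwise $|z_j|>\lambda$ and $g_j=0$. Using $|g_j|\le\lambda$ when $|z_j-H_j|>\theta\lambda/4$, we obtain in all cases

$$g_j=(\theta\lambda/2)\,I\{m=|w\cap B(\mathbf s)|\}+O(L^{-2}\lambda+|z_j-H_j|).$$

Insert this in (3.7), use Lemma 2(c), and bound $|g_j|$ by $\lambda$ for the remaining $\mathbf s$. The orthogonality of the characters $w\mapsto(-1)^{|w\cap B|}$ gives

$$f_B=2\lambda q^{-L}\,\#\{\mathbf s\text{ good}:B(\mathbf s)=B\}+O(\lambda/L).$$

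The omitted term $w=\varnothing$ is absorbed in the remainder. Thus $f_B\ge-o(\lambda)$ throughout $P$, and $f_B=2\lambda+o(\lambda)$ at the time found for $B$ in Step 2.

*Step 4: the decoys.* Average $g_j\le(z_j)_+$ over $F$. By Lemma 2(d),

$$\eta u\le(\eta u+a\bar b)_++o(\lambda).$$

On $P$ we have $u\ge\tau_1\lambda$. Hence, by Step 3 and (3.3), every decoy satisfies

$$z_j\ge\eta\tau_1\lambda+f_B-o(\lambda)>\theta\lambda$$

throughout $P$. At the time found for its class, its field exceeds $\lambda$, so it is on. By (3.2), it is on throughout $P$. Then $g=0$ on $F$, whereas its average there is $\eta u>0$. This contradiction proves (T2). $\square$

LEMMA 3. *For $\gamma<\infty$, a trap has properties* (ii) *and* (iii) *of Theorem 2.*

PROOF. Property (ii) is immediate from (T2). Consider the reduced problem in which the columns of $A^o$ are deleted. Its solutions satisfy $b'g\ge0$, so $\|Xb\|\le\|y\|$. By (T1), $b$ and $g$ are bounded for bounded $y$. A nonzero $b_j$ has $|b_j|\ge\gamma(\lambda-|g_j|)$, so $b=0$ for all $\lambda$ at or above some $\lambda_3$.

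Let $\widehat\beta^F$ be the least squares estimator on $F$. Apply Lemma 1(ii) to the reduced design, with true model $F$, rank equal to the number of columns, any valid spectral bounds and any admissible $\alpha>0$. We obtain a fixed $\lambda_2>0$ such that, for all small $\varepsilon$, the only reduced solution at level $\lambda_2$ is $\widehat\beta^F$, and its nonzero entries exceed $\gamma\lambda_2$ in absolute value.

For small $\varepsilon$, every path from the origin within $\lambda\ge\lambda_2$ has $b_j=0$ and $|g_j|<\lambda$ on $A^o$. Otherwise, along a sequence $\varepsilon\to0$, there would be paths of reduced solutions from $(\lambda_3,0)$ to a first point with $\max_{j\in A^o}|g_j|=\lambda$. They may be taken in a fixed compact set. A Hausdorff limit of a subsequence would be a connected set of noiseless solutions, contradicting (T2).

So the main branch reaches the level $\lambda_2$ only at $\widehat\beta^F$. As in the proof of Theorem 1, it then gives $\widehat\beta(\lambda)=\widehat\beta^F$ for $\lambda_F<\lambda\le\lambda_2$, where $\lambda_F=\|X'(y-X\widehat\beta^F)/n\|_\infty$. The normal tail bound gives $\lambda_F<\lambda_{\rm univ}$ with probability at least $1-(\pi\log p)^{-1/2}$. This proves (iii).

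These statements are not vacuous. Reduced solutions are the fixed points of the continuous proximal gradient map with step smaller than $\gamma$. They are bounded, and for large $\lambda$ the only one is $0$, with index one. Leray–Schauder continuation therefore joins the origin to the level $\lambda_2$ by reduced solutions. By the argument above, these also solve the full problem. $\square$

PROOF OF THEOREM 2. Use Proposition 1 if $\gamma^2c_*c^*\ge1$ and Proposition 2 otherwise, and apply Lemma 3. $\square$

PROOF OF THEOREM 3. (i) Start with the design of Proposition 2 for the bounds $(c_*,1)$. Replace each variable by $Q$ copies, each with its original coefficient, using the Gram matrix

$$\Sigma\otimes\frac{\mathbf 1\mathbf 1'}Q+\operatorname{diag}(\omega_j)\otimes\Big(I_Q-\frac{\mathbf 1\mathbf 1'}Q\Big),\qquad\omega_j=\frac{Q-\Sigma_{jj}}{Q-1}\ge1 .$$

This matrix has unit diagonal, and (T1) is preserved. Without noise, $g+\omega_jb$ takes the same value on all copies of $j$. Since $\gamma\omega_j>1$, this value determines $b$ through (2.1). The solutions are therefore exactly the replicated solutions of the original problem, and (T2) is preserved.

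For the SRC, replace $\Sigma$ by $\Sigma^0$ in the first term. The error is as small as in Proposition 2. Write $\Sigma^0=D+V$, where $D$ is diagonal with entries $\bar c$ and $a_j$, and $V$ is the block-constant part. The resulting matrix is

$$\Big(D\otimes I_Q+V\otimes\frac{\mathbf 1\mathbf 1'}Q\Big)+\{\operatorname{diag}(\omega_j)-D\}\otimes\Big(I_Q-\frac{\mathbf 1\mathbf 1'}Q\Big).$$

The first term has the form of $\Sigma^0$ with $kQ$ true variables. By (A.5), its eigenvalues on models of size $tkQ$ lie inside $(c_*,1)$ with a uniform margin. The second term lies between $0$ and $I$ for large $Q$. Hence the SRC holds with bounds $(c_*,2)$.

(ii) Use the construction of Section 3.3 with $\bar c=a=1$ and $\theta=\gamma<\eta<\delta/(2\sqrt t)$. The proofs of (T1) and (T2) are unchanged. The lower diagonal entry of (A.5) becomes $1+\eta^2f$, so its eigenvalues are within $\eta\sqrt t+\eta^2t<\delta$ of $1$. It remains to standardize exactly.

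For each $i\in R$, add a variable $i'$ in a new layer before $R$, with $a_{i'}=1$ and input $4u/(\theta\tau_3)$. Add $\kappa_ig_{i'}$ to the input of $i$. Since $1-a_i$ is positive and of order $1/L$, for large $k$ we can choose $\kappa_i=O(L^{-1/2})$ so that $\|x_i\|^2=n$. The new blocks of $W$ have norm $o(1)$.

By (A.4), $\tilde b_i=O(\lambda)$ on $R$, so $z_{i'}=4u/(\theta\tau_3)+o(\lambda)$. Thus $g_{i'}=0$ whenever $\tau\ge\theta\tau_3/2$, and Lemma 2(a) holds there. Step 1 then applies from the last time at which $\tau=\theta\tau_3/2$.

The columns in $A^o\cup R$ are now standardized. For fixed $L$, all others have $\|x_j\|^2/n=1+O(1/k)$. Multiplying a column by $s$ amounts to replacing $(\lambda,\gamma)$ by $(\lambda/s,\gamma s^2)$ for that coordinate in (2.1). Standardizing the remaining columns therefore moves their thresholds in (3.1) by $O(\lambda/k)$. The margins in Steps 2–4 and in the SRC do not depend on $k$, so the design remains a trap satisfying the SRC for large $k$. Lemma 3 completes the proof of both parts. $\square$

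## REFERENCES

CAI, T. T. and ZHANG, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory* **60** 122–132.

CARLSSON, M., GEROSA, D. and OLSSON, C. (2020). An unbiased approach to compressed sensing. *Inverse Problems* **36** 115014.

DAVIES, M. E. and GRIBONVAL, R. (2009). Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inform. Theory* **55** 2203–2214.

FENG, L. and ZHANG, C.-H. (2019). Sorted concave penalized regression. *Ann. Statist.* **47** 3069–3098.

HUANG, J. and ZHANG, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *J. Mach. Learn. Res.* **13** 1839–1864.

LOH, P.-L. and WAINWRIGHT, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* **45** 2455–2482.

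MAIRAL, J. and YU, B. (2012). Complexity analysis of the Lasso regularization path. In *Proc. 29th International Conference on Machine Learning*.

OLSSON, C., CARLSSON, M., ANDERSSON, F. and LARSSON, V. (2017). Non-convex rank/sparsity regularization and local minima. In *Proc. IEEE International Conference on Computer Vision*.

PREISACH, F. (1935). Über die magnetische Nachwirkung. *Z. Physik* **94** 277–302.

WANG, Z., LIU, H. and ZHANG, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.* **42** 2164–2201.

ZHANG, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.

ZHANG, C.-H. and HUANG, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36** 1567–1594.

ZHANG, C.-H. and ZHANG, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27** 576–593.
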